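# ZERO LOSS DOES NOT IMPLY HAMILTONIAN INTERPOLATION IN DEEP PHYSICAL MODELS WITH LATENT VARIABLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An autoencoder with a symplectic latent map can be trained to predict the next frame of a video of a Hamiltonian system. Inserting frames while conserving an energy requires an autonomous Hamiltonian flow that approximates the latent map. An existing theorem provides such a flow, assuming that the loss controls the distance from the latent map to the true one. We show that this assumption cannot be dropped. In every even dimension at least six, we construct a smooth integrable system and a model with zero loss on every trajectory whose latent map has positive uniform distance, on a ball, from all autonomous Hamiltonian maps. In dimension four we prove the corresponding bound in the $C^1$ norm. For that system the failure also occurs with arbitrarily small loss at every sufficiently large frame interval, if the Lipschitz constant of the autoencoder may grow. Conversely, for bounded orbits and a diffeomorphic encoder, zero loss gives exact interpolation in dimension two, and in every dimension outside a countable set of frame intervals.

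## 1 INTRODUCTION

Many neural network models of physical motion are built on the Hamilton equation

$$\dot q=\partial_pH,\qquad \dot p=-\partial_qH,\qquad (q,p)\in\mathbb R^{2n}. \tag{1}$$

We write $\varphi_H^t$ for its flow. When the data are frames separated by a time $\tau$, a common architecture consists of an encoder $f$, a decoder $g$, and a symplectic map $h$ that advances the latent state by one frame. Hamiltonian interpolation asks for a time-independent $K$ with $\varphi_K^1\approx h$. The intermediate frames are then $g\circ\varphi_K^t\circ f$.

The paper *Generalization Error Analysis of Deep Physical Models with Latent Variables Trained on Trajectory Data*, cited below as GEA, studies this problem for large $\tau$. Its Theorem 4.9 bounds the interpolation error by the training loss plus a generalization term. The proof uses its Assumption 4.8,

$$\|h\circ(\varphi_H^\tau)^{-1}-\mathrm{Id}\|\le \text{const}\cdot(\text{expected loss}). \tag{2}$$

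Under (2), the true flow already interpolates $h$ to the stated order. The loss, however, compares $h$ with $f\circ\varphi_H^\tau\circ f^{-1}$, and the learned coordinates $f$ need not be symplectic. The natural improvement would therefore be to derive interpolation from a small loss alone, with $K$ adapted to the learned coordinates.

We prove that this improvement is impossible. Our contributions are the following (see also Table 1).

- For $n\ge3$, there is a smooth model with zero loss whose uniform interpolation error is bounded below by a positive constant. The bound holds for all smooth $K$, whatever the size of their derivatives and wherever their orbits travel between frames.
- For $n=2$, there is such a model for the $C^1$ error. For the same system and every $\tau\ge\pi$, the $C^1$ error stays bounded below along a sequence of models whose loss tends to zero.
- For bounded orbits and diffeomorphic encoders, zero-loss counterexamples do not exist when $n=1$. For any $n$, a given system admits them for at most countably many $\tau$.

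Table 1: Lower bounds on the distance to autonomous maps.

| | Liu et al. (2026) | Polterovich & Shelukhin (2016) | Theorem 4.2 |
|---|---|---|---|
| Distance | uniform | Hofer | uniform |
| Domain of comparison | ball | closed manifold | ball |
| Example is symplectic | | yes | yes |
| Example is smoothly conjugate to an autonomous Hamiltonian map | | | yes |

## 2 RELATED WORK

Greydanus et al. (2019) and Toth et al. (2019) learn Hamiltonian dynamics from images, and Jin et al. (2020) give universal architectures for symplectic maps. Analytic maps near the identity are approximated by flows with exponentially small error (Benettin & Giorgilli, 1994; Gelfreich & Vieiro, 2024). These theorems do not cover large frame intervals.

Obstructions to embedding a map in a flow are classical (Palis, 1974). Liu et al. (2026) give a map that no continuous autonomous semiflow approximates uniformly on a ball. Our zero-loss latent maps are time maps of smooth volume-preserving flows, so no obstruction of that kind can detect them.

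In symplectic topology, Grunder & Serraille (2025) construct a non-autonomous Hamiltonian diffeomorphism with roots of all orders. Chiang & Kessler (2020) construct cyclic symplectic actions on closed manifolds that do not extend to Hamiltonian circle actions. The closest work is that of Polterovich & Shelukhin (2016). Following a suggestion of Seidel, they use the fact that loop rotation acts trivially on the filtered Floer homology of an iterate of an autonomous map. We borrow this principle. Their estimates are in Hofer's metric. Continuity of barcodes in the uniform metric is known on closed aspherical manifolds (Buhovsky et al., 2021).

We need an obstruction that uses uniform closeness on a ball only. We obtain it from the generating functions of Chaperon (1984), with a localization argument in the spirit of crossing energy (Ginzburg & Gürel, 2014). To our knowledge, no earlier example shows that the uniform closure of the autonomous Hamiltonian maps can miss a symplectic map smoothly conjugate to one of them.

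## 3 LATENT SYMPLECTIC MODELS AND SUMMARY OF EXISTING TOOLS

### 3.1 Residual and interpolation error

Smooth means $C^\infty$. We identify $\mathbb R^{2n}$ with $\mathbb C^n$ through $p+iq$, so that $|z|^2/2$ generates $z\mapsto e^{it}z$. The data lie in a closed ball $B$ that is invariant under the true flow.

**Definition 3.1** *The residual and the interpolation errors of a model are*

$$\mathcal R=\sup_B|h\circ f-f\circ\varphi_H^\tau|,\qquad \mathcal D_k=\inf_K\|\varphi_K^1-h\|_{C^k(f(B))}\quad(k=0,1).$$

*The infimum is over all smooth $K:\mathbb R^{2n}\to\mathbb R$ whose orbits from $f(B)$ exist up to time one.*

Cutting $K$ off away from these orbit segments changes nothing, so we may assume that $K$ has compact support. If $g=f^{-1}$ and $\mathcal R=0$, the reconstruction and prediction losses vanish on every trajectory in $B$. The training loss and the expected loss are then zero for every distribution of initial values and every sample size.

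### 3.2 Generating functions

A function $S(Q,p)$ generates a symplectic map $(q,p)\mapsto(Q,P)$ if the graph of the map is given by $\nabla S(Q,p)=-(P,q)$. We use the following standard fact (Hairer et al., 2006, Section VI.5).

**Lemma 3.2** *If $G$ is smooth and compactly supported and $\delta$ is small, then $\varphi_G^\delta$ is generated by $-\langle p,Q\rangle+w(Q,p)$, where $w=\delta G+O(\delta^2)$ in $C^2$.*

Here $\nabla w=(p-P,Q-q)$, so $|\nabla w|$ is the displacement.

### 3.3 Intersection numbers and Morse theory

All chains are compact, and all chains and homology groups have coefficients in $\mathbb F_2$. Chains $A,A^*$ of complementary dimensions in a Euclidean space have an intersection number $A\cdot A^*\in\mathbb F_2$ whenever each misses the boundary of the other. This number is invariant under homotopies that preserve this condition.

**Definition 3.3** *With the conventions $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$, put*

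$$\operatorname{gap}(F;A,A^*)=\min\Big\{\min_{A^*}F-\max_{\partial A}F,\ \ \min_{\partial A^*}F-\max_AF\Big\}.$$

If the gap is positive, any homotopy of $A$ that raises $F$ by less than the gap preserves $A\cdot A^*$.

We write $E^\alpha=\{E\le\alpha\}$. The next lemma is the normal form of a filtered Morse complex (Barannikov, 1994). The statement about $-E$ follows by transposing the complex.

**Lemma 3.4** *Let $E$ be the sum of a nondegenerate quadratic form and a function with bounded gradient. Suppose that $E$ is Morse with distinct critical values. There is a partial matching of its critical points, the same for $E$ and $-E$, with the following property. For regular $\alpha$, the persistence module $\alpha'\mapsto H_*(E^{\alpha'},E^\alpha)$ decomposes uniquely into intervals. It has one interval $[e,e')$ for each matched pair with values $\alpha<e<e'$, and one interval $[e,\infty)$ for each other critical value $e>\alpha$.*

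### 3.4 The rotation function

**Lemma 3.5 (Salamon & Zehnder, 1992)** *There is a continuous map $\operatorname{rot}:\mathrm{Sp}(2n)\to S^1$ that equals the complex determinant on $\mathrm U(n)$ and takes values in $\{\pm1\}$ on matrices with no eigenvalue on the unit circle.*

## 4 MAIN RESULTS

We work in a setting with no reconstruction error and with the correct latent dimension.

**Assumption 4.1** *The Hamiltonian $H$ is smooth on $\mathbb R^{2n}$ and all its orbits are bounded. The encoder $f$ is a smooth diffeomorphism of $\mathbb R^{2n}$, the decoder is $g=f^{-1}$, and $h$ is a smooth symplectic diffeomorphism.*

### 4.1 A UNIFORM LOWER BOUND AT ZERO LOSS

**Theorem 4.2** *Let $n\ge3$ and $\tau>0$. There are $H,f,h$ satisfying Assumption 4.1 and an invariant ball $B$ such that*

$$h=f\circ\varphi_H^\tau\circ f^{-1}\qquad\text{and}\qquad\mathcal D_0>0.$$

*Moreover, $H$ depends only on the $n$ actions $(q_j^2+p_j^2)/2$, and $f$ preserves volume and is the identity outside $B$.*

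The proof is in Appendix A.1. This model makes exactly the same decoded predictions as the true model $(\mathrm{Id},\mathrm{Id},\varphi_H^\tau)$, so no amount of validation data separates the two.

GEA assumes analyticity. The failure persists in that class, with a true Hamiltonian that depends on the requested accuracy.

**Corollary 4.3** *For $n\ge3$ and $\tau>0$, there is a sequence of real-analytic triples $(H,f,h)$ satisfying Assumption 4.1, convergent in $C^\infty$ on compact sets, along which $\mathcal R\to0$ while $\mathcal D_0$ stays bounded below by a positive constant.*

The theorem rests on the following obstruction.

**Theorem 4.4** *Let $R(q,p)=(R_0q,R_0p)$, where $R_0$ is diagonal with entries $\pm1$. Let $G$ be smooth, compactly supported and $R$-invariant. Suppose that chains $a,a^*$ of complementary dimensions in $\mathbb R^{2n}$ satisfy*

$$\operatorname{gap}(G;a,a^*)>0,\qquad Ra\cdot a^*\ne a\cdot a^*.$$

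*Then there are a ball $B_0$ and $c>0$ such that, for all sufficiently small $\delta>0$ and all smooth compactly supported $K$,*

$$\sup_{B_0}|\varphi_K^1-R\circ\varphi_G^\delta|\ge c\delta.$$

The proof is in Appendix A.2. To apply the theorem, we take a region where the motion is a rigid rotation of one angle, and modify the energy near two thin sets. In the true system these sets lie at different energies. The encoder moves them to the same energy and links their boundaries. This does not disturb the rigid rotation, but it makes $R$ act nontrivially on the homology of a sublevel set.

### 4.2 TWO DEGREES OF FREEDOM AND GENERAL FRAME INTERVALS

**Theorem 4.5** *There is a smooth $H$ on $\mathbb R^4$, supported in a ball $B$, with the following property. For each $\tau\ge\pi$ there are $c,C>0$ such that, for every sufficiently small $\eta>0$, some model satisfying Assumption 4.1 has*

$$\mathcal R\le C\eta,\qquad \operatorname{Lip}f,\ \operatorname{Lip}g\le C/\eta,\qquad\operatorname{Lip}h\le C,\qquad\mathcal D_1\ge c.$$

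*For $\tau=\pi$ these models have $\mathcal R=0$.*

The proof is in Appendix A.3. The encoder reverses the sense of rotation inside a sphere on which one frame is half a turn. As in Dirac's belt trick, this creates a full twist that can be undone smoothly but not symplectically.

### 4.3 WHEN ZERO LOSS IS ENOUGH

**Theorem 4.6** *Under Assumption 4.1, suppose that $h=f\circ\varphi_H^\tau\circ f^{-1}$ on $\mathbb R^{2n}$.*

*(a) If $n=1$, then $h=\varphi_K^1$ for some smooth $K$.*

*(b) For every $n$, if $\tau$ lies outside a countable set depending only on $H$, then $f\circ\varphi_H^t\circ f^{-1}$ is an autonomous Hamiltonian flow.*

The proof is in Appendix A.4. Thus four is the smallest dimension with a zero-loss counterexample. Theorem 4.5 shows that excluding the exceptional intervals in (b) does not give a bound on $\mathcal D_1$ that tends to zero with the residual alone.

## 5 CONCLUSION

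A generalization bound does not by itself guarantee Hamiltonian interpolation, since a global minimizer of the expected loss can stay a fixed distance from every autonomous Hamiltonian map. An additional hypothesis is needed. At zero loss, for example, it suffices that the encoder be symplectic.

Our results concern the existence of bad minimizers, and do not say whether a particular optimizer finds them. We leave open whether $\mathcal D_0>0$ can occur at zero loss in dimension four, and whether there is an analytic example with exactly zero loss.

## APPENDIX: PROOFS OF THE THEOREMS

### A.1 PROOF OF THE UNIFORM LOWER BOUND

We deduce Theorem 4.2 from Theorem 4.4. By rescaling $H$, we may take $\tau=1$. Write points as $(z_0,z)\in\mathbb C\times\mathbb C^m$, where $m=n-1\ge2$. Put

$$z_0=\sqrt{2I}\,e^{i\theta},\qquad t=I-4,\qquad z=(z_1,z'),\qquad R(z_0,z)=(z_0,-z).$$

**Two linked sets.** Define

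$$\Gamma=\{|z_1|\le1,\ |z'|=1\},\qquad \iota(u)=\Big(\frac{4u+3\bar u}5,\frac{4u+3i\bar u}5,0,\dots,0\Big)\quad(u\in\mathbb C).$$

Each nonzero component of $\iota$ has real determinant $7/25$. Hence $\iota(u)=M(\sqrt{14}\,u/5,0,\dots,0)$ for some $M\in\mathrm{Sp}(2m)$. On the ellipse $\mathcal C=\{\iota(e^{is})\}$,

$$|z_1|^2=1+\tfrac{24}{25}\cos2s,\qquad|z'|^2=1+\tfrac{24}{25}\sin2s. \tag{3}$$

So $\mathcal C$ misses $\partial\Gamma$ and meets $\Gamma$ transversally, exactly at $s=\pm\pi/2$. In $(t,z)$-space, define

$$P_1=\{(|u|^2-|u|^4,\iota(u)):|u|\le1\},\qquad P_2=\{(|z_1|^2-1,z):z\in\Gamma\}.$$

These sets lie in $\{t\ge0\}$ and $\{t\le0\}$ respectively. They meet $\{t=0\}$ in $\mathcal C\cup\{0\}$ and in $\partial\Gamma$, so they are disjoint. Put $\bar P_1=\{(t+1,M^{-1}z):(t,z)\in P_1\}$. Both $\bar P_1$ and $P_2$ are invariant under rotation of each $z_j$.

**The encoder.** Move $P_1$ to $\bar P_1$ by first translating in $t$ and then following a path from the identity to $M^{-1}$ in $\mathrm{Sp}(2m)$. These affine maps preserve volume, commute with $R$, and keep the moving set disjoint from $P_2$. Choose a box $\{|t|\le3,\ |z|\le b\}$ whose interior contains $P_2$ and the swept set.

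The generating vector fields are divergence free. Their contractions with the volume form therefore have primitives, which we average to make them $R$-invariant. Multiply these primitives by an $R$-invariant cutoff that equals one near the swept set and is supported inside the box, away from $P_2$. Integrate the resulting divergence-free fields and invert the final map.

We obtain a volume-preserving diffeomorphism $\Xi$ that commutes with $R$. It equals $(t,z)\mapsto(t-1,Mz)$ near $\bar P_1$, and it is the identity near $P_2$ and outside the box. Define

$$f(\theta,t,z)=(\theta,\Xi(t,z)).$$

This is a compactly supported, volume-preserving diffeomorphism of $\mathbb R^{2n}$.

**The Hamiltonians.** Let $G_0$ be a smooth compactly supported function of $I$ and $|z|^2$ that equals $t$ on the box. Choose smooth functions $u_1,u_2\ge0$ of the actions, equal to $2$ on $\bar P_1$ and $P_2$ respectively, and supported in small neighborhoods of these sets. Put

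$$\bar G=G_0-u_1+u_2,\qquad G=G_0-u_1\circ f^{-1}+u_2,\qquad H=\frac\pi2|z|^2+\delta\bar G.$$

The function $H$ depends only on the actions. It therefore preserves balls centered at the origin, and $\varphi_H^1=R\circ\varphi_{\bar G}^\delta$.

The Hamiltonian vector field of $G_0$ is $\partial_\theta$ on the box, so $f$ preserves it. Also, $f$ is symplectic near $\operatorname{supp}u_1$ and is the identity near $\operatorname{supp}u_2$. Thus $f$ carries the vector field of $\bar G$ to that of $G$, and

$$h:=f\circ\varphi_H^1\circ f^{-1}=R\circ\varphi_G^\delta$$

is symplectic. The function $G$ is $R$-invariant.

**The chains.** Let $\ell$ be the segment from $0$ to $\iota(e^{-i\pi/4})$. By (3), $|z'|<1$ on $\pm\ell$, so both segments miss $\Gamma$. Let $a$ be the two-dimensional strip in $\{\theta=0\}$ lying over $\ell$, between $t=-1$ and $P_1$. It misses $P_2$, and $\partial a\subset P_1\cup\{t<0\}$.

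Remove from $\Gamma$ small discs about its two intersections with $\mathcal C$. Join their boundaries by the lateral boundary of a thin tube around the arc $\{\iota(e^{is}):|s|\le\pi/2\}$. The resulting chain $\Gamma'$ has boundary $\partial\Gamma$ and misses $\mathcal C\cup\{0\}$. The segment $\ell$ ends inside the tube, while $-\ell$ misses it. Hence $\ell\cdot\Gamma'=1$ and $(-\ell)\cdot\Gamma'=0$.

The height of $P_1$ over $\Gamma'$ has a positive minimum. Choose $t_0>0$ below this minimum, and form the $(2n-2)$-cycle

$$a^*=S^1_\theta\times\big(P_2+[0,t_0]\times\partial\Gamma+\{t_0\}\times\Gamma'\big).$$

Its projection to $(t,z)$-space misses $P_1$ and lies in $P_2\cup\{t>0\}$. Moreover,

$$a\cdot a^*=\ell\cdot\Gamma'=1,\qquad Ra\cdot a^*=(-\ell)\cdot\Gamma'=0.$$

Take the supports so small that $u_2=0$ on $a$ and $u_1\circ f^{-1}=0$ on $a^*$. Then $G<0$ on $\partial a$ and $G>0$ on $a^*$, so the gap is positive. Apply Theorem 4.4, fix a small $\delta$, and choose a centered ball $B$ whose interior contains $B_0$ and the support of $f$. This proves Theorem 4.2. ∎

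**Proof of Corollary 4.3.** Convolve $\bar G$, $G$ and $f-\mathrm{Id}$ with an isotropic Gaussian of small variance, and define $H=\frac\pi2|z|^2+\delta\bar G$ and $h=R\circ\varphi_G^\delta$ from the smoothed functions. The new objects are analytic and converge to the old ones in $C^\infty$. The new $H$ still depends only on the actions. The new encoder is uniformly $C^1$-close to the old one, so it is a diffeomorphism, and its image of $B$ contains $B_0$. The residual tends to zero, while the triangle inequality eventually gives $\mathcal D_0\ge c\delta/2$. ∎

### A.2 PROOF OF THE OBSTRUCTION

We prove Theorem 4.4. Put $h=R\circ\varphi_G^\delta$. We study a discrete action for orbits of period two, together with the involution $T$ that exchanges the two halves of an orbit. For $h$, this involution changes an intersection number. We show that the change survives a uniform perturbation on a ball, and that it cannot occur for an autonomous map.

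**Step 1. The action of $h$.** By Lemma 3.2, $h$ is generated by

$$S_h(Q,p)=-\langle p,R_0Q\rangle+w(R_0Q,p).$$

For small $\delta$, the map $\nabla S_h$ is $2$-Lipschitz and $|\nabla S_h(y)|\le|y|+1$. For $x_i=(Q_i,p_i)$, put

$$F_h(x_1,x_2)=S_h(x_1)+S_h(x_2)+\langle p_1,Q_2\rangle+\langle p_2,Q_1\rangle.$$

Introduce coordinates $u,d\in\mathbb R^{2n}$ by $u+d=(R_0Q_1,p_1)$ and $u-d=(Q_2,R_0p_2)$. The exchange $T$ of $x_1$ and $x_2$ becomes $(u,d)\mapsto(Ru,-Rd)$. Since $G$ is $R$-invariant,

$$\begin{aligned}F_h&=-4\langle d_q,d_p\rangle+w(u+d)+w(R(u-d))\\&=-4\langle d_q,d_p\rangle+2\delta G(u)+O(\delta^2+\delta|d|^2).\end{aligned}$$

Let $\Delta_\pm=\{d_p=\pm d_q,\ |d_q|^2\le(1+\max|G|)\delta\}$, and put $A=a\times\Delta_+$ and $A^*=a^*\times\Delta_-$. The two discs meet once and are invariant under $-R$. For small $\delta$, the expansion gives $|F_h|\le1/8$ on $A\cup A^*$, and

$$TA\cdot A^*\ne A\cdot A^*,\qquad\operatorname{gap}(F_h;A,A^*)\ge\gamma:=\delta\min\{1,\operatorname{gap}(G;a,a^*)\}. \tag{4}$$

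We may assume $\gamma\le1/4$. Choose $\rho_0\ge1$, independent of $\delta$, such that $|x_1|,|x_2|<\rho_0$ on $A\cup A^*$. Set

$$\kappa=8\rho_0+16,\qquad\rho=\rho_0+\kappa,\qquad\varepsilon=\frac{\gamma}{256\rho_0},$$

and let $B_0$ be the centered ball of radius $2\rho+2$. Suppose for a contradiction that

$$\sup_{B_0}|\varphi_K^1-h|\le\varepsilon. \tag{5}$$

**Step 2. The action of an autonomous map.** Put $V=1+\sup|\nabla K|$. For large even $N$, the map $\varphi_K^{1/N}$ is generated by $-\langle p,Q\rangle+k(Q,p)$, with $|\nabla k|\le V/N$ and $\|D^2k\|\le1$. Fix such an $N$ with $40V^2/N<\gamma/2$. For $y=(q_N,p_0)$ and $\xi=(q_j,p_j)_{0<j<N}$, define

$$S(y,\xi)=\sum_{j=0}^{N-1}\big(k(q_{j+1},p_j)-\langle p_j,q_{j+1}\rangle\big)+\sum_{j=1}^{N-1}\langle p_j,q_j\rangle.$$

The equation $\partial_\xi S=0$ says that the $N$ short steps join up. Its solutions correspond bijectively to the relations

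$$\varphi_K^1(q,p)=(Q,P),\qquad y=(Q,p),\qquad\partial_yS=-(P,q). \tag{6}$$

The quadratic part of $S$ in $\xi$ is nondegenerate. Therefore $|\partial_\xi S|\to\infty$ as $|\xi|\to\infty$, uniformly for bounded $y$.

Put $W=S-S_h$. With $\zeta=(y,v,\xi)$ and $v\in\mathbb R^{2n}$, define

$$E_x(\zeta)=W(y,\xi)+\langle v,x-y\rangle,\qquad F=F_h(x_1,x_2)+E_{x_1}(\zeta_1)+E_{x_2}(\zeta_2).$$

The involution $T$ now exchanges $(x_1,\zeta_1)$ and $(x_2,\zeta_2)$.

**Lemma A.1** *There is a homotopy $T_s$ from the identity to $T$ with $|F\circ T_s-F|\le40V^2/N$.*

*Proof.* Write $x=(x_1,x_2)$, and likewise $y,v,\xi$. Put $b=\int_0^1\nabla F_h(y+s(x-y))\,ds$. Then

$$F=\mathcal A(y,\xi)+\langle v+b,x-y\rangle,\qquad\mathcal A=F_h(y)+W(y_1,\xi_1)+W(y_2,\xi_2).$$

Use $(y,\xi,v+b,x-y)$ as coordinates. On each of the last two, $T$ acts by the same element of $\mathrm{SO}(4n)$. A path in this group deforms that action to the identity and preserves the inner product. It remains to treat $\mathcal A$.

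The variables $(y,\xi)$ form a sequence $Z=(q_j,p_j)_{j\in\mathbb Z/2N}$. If $U$ is the cyclic shift, then $T=U^N$ and

$$\mathcal A=\langle p,(1-U)q\rangle+\sum_jk(q_{j+1},p_j).$$

Because all the short steps are the same, $\mathcal A\circ U=\mathcal A$. The gradient of the sum has norm at most $\mu=V\sqrt{2/N}$. Consequently $|(1-U)Z|\le|\nabla\mathcal A(Z)|+\mu$. Also $\|D^2\mathcal A\|\le3$.

Let $L$ be the real skew-symmetric operator that equals $i\vartheta$ on the $e^{i\vartheta}$-eigenspace of $U$ for $|\vartheta|<\pi$, and is zero on the $(-1)$-eigenspace. Then $e^{2L}=U^2$ and $|LZ|\le2|(1-U)Z|$. The maps $e^{sL}$ preserve the quadratic part of $\mathcal A$. Hence $\mathcal A_s=\mathcal A\circ e^{sL}$ satisfies

$$|\partial_s\mathcal A_s|\le2\mu(\mu+|\nabla\mathcal A_s|).$$

Let $\Psi_s$, $0\le s\le2$, be the flow of

$$-\frac{(\partial_s\mathcal A_s)\nabla\mathcal A_s}{\mu^2+|\nabla\mathcal A_s|^2}.$$

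This field has norm at most $3\mu$, and $|\frac d{ds}\mathcal A_s(\Psi_sZ)|\le3\mu^2$. Thus $e^{sL}\Psi_s$ joins the identity to $U^2\Psi_2$ while changing $\mathcal A$ by at most $6\mu^2$.

In particular, $|\Psi_2Z-Z|\le6\mu$ and $|\mathcal A(\Psi_2Z)-\mathcal A(Z)|\le6\mu^2$. On the segment between these two points, $\mathcal A$ differs from $\mathcal A(Z)$ by at most $6\mu^2+3(6\mu)^2/8<20\mu^2$. So the identity is homotopic to $U^2$ with error at most $20\mu^2$.

Compose this homotopy with $U^{2j}$ for $0\le j<N/2$ and concatenate. The errors do not accumulate, since each $U^{2j}$ preserves $\mathcal A$ exactly. Finally, $20\mu^2=40V^2/N$. ∎

**Step 3. Localization.** We claim that

$$\partial_\xi W=0,\quad|y|\le\rho,\quad|\partial_pW|\le1\quad\Longrightarrow\quad|\partial_yW|\le3\varepsilon. \tag{7}$$

Indeed, (6) gives $|q|\le\rho+2$, so $(q,p)\in B_0$. Write $h(q,p)=(Q',P')$. Since $\nabla S_h(Q',p)=-(P',q)$, inequality (5) gives $|\partial_yW|\le|P-P'|+2|Q-Q'|\le3\varepsilon$.

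By (7) and the growth of $\partial_\xi W$, the quantity $|\partial_yW-v|^2+|\partial_\xi W|^2$ has a positive infimum on $\{|y|\le\rho,\ 4\varepsilon\le|v|\le1\}$. Give $\zeta$-space the metric $|dv|^2+\Lambda^{-1}(|dy|^2+|d\xi|^2)$. Then $|v|$ is $1$-Lipschitz, and

$$\|\nabla E_x\|^2=|x-y|^2+\Lambda\big(|\partial_yW-v|^2+|\partial_\xi W|^2\big).$$

For large $\Lambda$, it follows that

$$\|\nabla E_x\|\ge\kappa\qquad\text{whenever }|x|<\rho_0\text{ and }4\varepsilon\le|v|\le1. \tag{8}$$

When $|y|>\rho$, the first term alone gives this bound. The number $\Lambda$ depends on $K$, but $\kappa$ does not.

By Sard's theorem, choose a regular value $x_0=(Q_0,p_0)$ of $(q,p)\mapsto(Q(\varphi_K^1(q,p)),p)$ with $|x_0|<\rho_0$. Put $E=E_{x_0}$. It is a nondegenerate quadratic form plus a function with bounded gradient. Its critical points are given by $y=x_0$, $\partial_\xi W=0$ and $v=\partial_yW$. The kernel of its Hessian at such a point corresponds to linearized orbits with zero initial momentum and zero final position. By the choice of $x_0$, the function $E$ is Morse.

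Put $q_*=-\partial_pS_h(x_0)$, so that $\partial_pW=q_*-q$ at a critical point. By (7), the critical points with $|v|<1/2$ correspond to the solutions of

$$Q(\varphi_K^1(q,p_0))=Q_0,\qquad|q-q_*|<1.$$

The map $q\mapsto Q(h(q,p_0))$ is the inverse of the $2$-Lipschitz diffeomorphism $Q\mapsto-\partial_pS_h(Q,p_0)$. On this ball it has degree $\pm1$ over $Q_0$, and its boundary values are at distance at least $1/2$ from $Q_0$. By (5), the degree is the same for $\varphi_K^1$. Hence $E$ has an odd number of critical points in $\{|v|<1/2\}$.

**Lemma A.2** *For every $\eta>0$, there are $e\in\mathbb R$ and chains $\sigma,\sigma^*$ in $\{|v|<1/2\}$ with $\sigma\cdot\sigma^*=1$ and*

$$E|_\sigma\le e+\eta,\qquad E|_{\partial\sigma}\le e-1,\qquad E|_{\sigma^*}\ge e-\eta,\qquad E|_{\partial\sigma^*}\ge e+1.$$

*Proof.* An arbitrarily small change near the critical points makes their values distinct. The inequalities obtained below have room to absorb this change. Call $\{|v|<1/2\}$ inner, $\{|v|>1/2\}$ outer, and $\{|v|=1/2\}$ the wall.

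Let $\Phi$ be the time-one map of the descending gradient flow. A trajectory that ends on the wall at time one has lowered $E$ by at least $4$. Indeed, it either spends the whole time in $\{1/4\le|v|\le3/4\}$ or travels a distance $1/4$ in that region, where $\|\nabla E\|\ge16$ by (8).

Fix a regular value $\alpha$, and let $\alpha<\alpha'\le\alpha+3$. The inclusion

$$(\Phi(E^{\alpha'})\cup E^\alpha,\ E^\alpha)\subset(E^{\alpha'},E^\alpha)$$

is a homotopy equivalence with inverse $\Phi$. The closed set $\Phi(E^{\alpha'})\cap\{E\ge\alpha\}$ misses the wall. Excision therefore splits $H_*(E^{\alpha'},E^\alpha)$ into inner and outer summands, naturally in $\alpha'$. Inner classes have representatives in the inner region.

At a critical value, the summand that changes is the one on the side of the critical point. This holds because the relative homology across that value is generated by the descending disc, which cannot reach the wall above level $\alpha$.

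By uniqueness in Lemma 3.4, matched critical points whose values differ by at most $2$ lie on the same side. The number of inner points is odd. So some inner point, of value $e$, has no partner whose value is within $2$ of $e$.

Choose a regular $\alpha\in(e-2,e-3/2)$. Choose a small $\eta'<\eta$ such that $e$ is the only critical value in $[e-2\eta',e+2\eta']$. An interval of the inner summand starts at $e$. It gives an inner relative cycle $\sigma$ of $(E^{e+\eta'},E^\alpha)$ that is homologous to the descending disc in $(E^{e+\eta'},E^{e-2\eta'})$.

The same argument for $-E$ gives $\sigma^*$, homologous to the ascending disc in the pair $(\{E\ge e-\eta'\},\{E\ge e+2\eta'\})$. The intersection pairing is well defined between these two pairs, and the discs meet once transversally. Thus $\sigma\cdot\sigma^*=1$. ∎

**Step 4. The contradiction.** For $|x|<\rho_0$, put $x(s)=x_0+s(x-x_0)$. Choose a cutoff $0\le\chi(v)\le1$ that is supported in $\{4\varepsilon\le|v|\le1\}$ and equals one on $\{8\varepsilon\le|v|\le3/4\}$. Let $\Theta_x$ be the time-one map of

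$$-\chi(v)\,\langle v,x-x_0\rangle\,\frac{\nabla E_{x(s)}}{\|\nabla E_{x(s)}\|^2}.$$

By (8), this field has norm at most $2\rho_0/\kappa<1/4$. Inner points therefore stay in $\{|v|<3/4\}$. Along their trajectories, the derivative of $E_{x(s)}$ is $(1-\chi)\langle v,x-x_0\rangle$. Hence

$$|E_x\circ\Theta_x-E|\le16\rho_0\varepsilon\qquad\text{on }\{|v|<1/2\}. \tag{9}$$

The map $\Theta(x_1,x_2,\zeta_1,\zeta_2)=(x_1,x_2,\Theta_{x_1}\zeta_1,\Theta_{x_2}\zeta_2)$ is a diffeomorphism of $\{|x_1|,|x_2|<\rho_0\}$ that commutes with $T$. Apply Lemma A.2 with $\eta=\gamma/16$, and put

$$\hat A=\Theta(A\times\sigma\times\sigma),\qquad\hat A^*=\Theta(A^*\times\sigma^*\times\sigma^*).$$

Over $\mathbb F_2$, exchanging the factors preserves $\sigma\times\sigma$. By (4),

$$T\hat A\cdot\hat A^*=TA\cdot A^*\ne A\cdot A^*=\hat A\cdot\hat A^*. \tag{10}$$

Consider the gap of the two product chains for the function $F_h+E(\zeta_1)+E(\zeta_2)$. Boundary pieces coming from $\partial A$ or $\partial A^*$ contribute at least $\gamma-4\eta$. Those coming from $\partial\sigma$ or $\partial\sigma^*$ contribute at least $1-1/4-3\eta$, which is larger. By (9),

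$$\operatorname{gap}(F;\hat A,\hat A^*)\ge\gamma-4\eta-64\rho_0\varepsilon=\gamma/2.$$

The homotopy of Lemma A.1 changes $F$ by less than $\gamma/2$, so it preserves the intersection number. This contradicts (10). Since $\varepsilon$ is a fixed multiple of $\delta$, Theorem 4.4 follows. ∎

### A.3 PROOF OF THE LOWER BOUND IN DIMENSION FOUR

Write $r=|z|$ on $\mathbb C^2$, and let $B=\{r\le5\}$. Choose a smooth $b(r)$ that vanishes for $r\le1$ and $r\ge4$ and equals one on $[2,3]$. Take the compactly supported radial Hamiltonian with flow $z\mapsto e^{itb(r)}z$. Add two functions supported in $\{r<1\}$ and $\{4<r<5\}$, each with a hyperbolic equilibrium. This defines $H$.

**The model.** If $\tau>\pi$, choose $r_0\in(1,2)$ with $\tau b(r_0)=\pi$. If $\tau=\pi$, take $r_0=5/2$. Let $\chi$ be a cutoff that equals one on $[-1,1]$ and is supported in $[-2,2]$. Put

$$\vartheta(r)=\pi+\Big(1-\chi\Big(\frac{r-r_0}\eta\Big)\Big)(\tau b(r)-\pi).$$

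Then $|\vartheta-\tau b|=O(\eta)$ and $|\vartheta'|=O(1)$. For $\tau=\pi$ and small $\eta$, we have $\vartheta=\tau b$. Let $\psi$ be the symplectic map equal to $e^{i\vartheta(r)}z$ on the shell $\{1\le r\le4\}$ and to $\varphi_H^\tau$ elsewhere.

Complex conjugation on $\mathbb C^2$ belongs to $\mathrm{SO}(4)$. Choose a smooth path $J(s)$ in this group that equals conjugation for $s\le-1/2$ and the identity for $s\ge1/2$. Define

$$f(z)=J\Big(\frac{|z|-r_0}\eta\Big)z,\qquad h=f\circ\psi\circ f^{-1}.$$

For $|r-r_0|<\eta$, we have $\psi=h=-\mathrm{Id}$. Elsewhere $f$ is symplectic or antisymplectic on an invariant neighborhood. Thus $h$ is symplectic, and the stated Lipschitz bounds hold.

Since $f$ is an isometry on each centered sphere, $\mathcal R=\sup|\psi-\varphi_H^\tau|=O(\eta)$. This residual is zero when $\tau=\pi$. On the shell, $h(z)=e^{i\tilde\vartheta(r)}z$, where $\tilde\vartheta=2\pi-\vartheta$ for $r\le r_0$ and $\tilde\vartheta=\vartheta$ for $r\ge r_0$. In particular, $\tilde\vartheta$ runs from $2\pi$ to $0$.

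**The winding number.** Consider an autonomous Hamiltonian flow $\varphi^t$. Take a path each of whose endpoints is a hyperbolic equilibrium or a point where $D\varphi^t=\mathrm{Id}$ for all $t$. By Lemma 3.5 and continuity, $\operatorname{rot}(D\varphi^t)=1$ at both endpoints for all $t$. Homotopy in $t$ shows that $\operatorname{rot}(D\varphi^t)$ has winding number zero along the path.

Now join the inner hyperbolic fixed point of $h$ to $(1,0)$ within the unit ball. Continue radially to $(4,0)$, and then to the outer hyperbolic fixed point within $\{4\le r<5\}$. In the first and last regions, $h$ is a time map of an autonomous flow. The preceding observation gives winding number zero on those two pieces. On the middle piece,

$$Dh(z)\zeta=e^{i\tilde\vartheta}\Big(\zeta+\frac{\tilde\vartheta'(r)}r\langle z,\zeta\rangle\,iz\Big).$$

The factor in parentheses is a symplectic shear, equal to the identity at both ends. Scaling its coefficient to zero does not change the winding number. Since $\operatorname{rot}(e^{i\tilde\vartheta})=e^{2i\tilde\vartheta}$, the total winding number is $-2$.

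Suppose that $\varphi_K^1$ is sufficiently $C^1$-close to $h$ on $B$. It then has hyperbolic fixed points near the two endpoints, and the winding number along the slightly extended path is nonzero. The required closeness is independent of $\eta$, because $Dh$ is uniformly bounded and $h$ is independent of $\eta$ near the endpoints.

At a fixed point of $\varphi_K^1$, the derivative $D\varphi_K^1$ fixes the Hamiltonian vector field of $K$. A hyperbolic fixed point is therefore an equilibrium, and the winding number must be zero. This contradiction proves Theorem 4.5. ∎

### A.4 PROOF OF EXACT INTERPOLATION

Let $X$ be the vector field of $H$, let $\varphi^t$ be its flow, and let $\omega$ be the standard symplectic form. Put $\omega_t=(\varphi^t)^*f^*\omega$. Since $h$ is symplectic, this family is $\tau$-periodic and each member is $\varphi^\tau$-invariant. We use the fact that every smooth symplectic flow on $\mathbb R^{2n}$ is Hamiltonian.

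**(a)** We apply the method of Moser (1965). The average $\bar\omega=\tau^{-1}\int_0^\tau\omega_t\,dt$ is invariant under the whole flow, and

$$\bar\omega-\omega_0=d\lambda,\qquad\lambda=\frac1\tau\int_0^\tau(\tau-t)\,i_X\omega_t\,dt.$$

In dimension two, the $\omega_t$ are area forms of one orientation. So are the forms $\Omega_s=(1-s)\omega_0+s\bar\omega$. Define $Y_s$ by $i_{Y_s}\Omega_s=-\lambda$. This field is $\varphi^\tau$-invariant and is a smooth multiple of $X$. Its trajectories stay on the bounded orbits of $X$, so they exist for $0\le s\le1$.

The time-one map $\Theta$ commutes with $\varphi^\tau$ and satisfies $\Theta^*\bar\omega=\omega_0$. Hence $f\Theta^{-1}\varphi^t\Theta f^{-1}$ is a symplectic flow with time-$\tau$ map $h$. Rescaling time gives (a).

**(b)** Call a smooth complex two-form $\alpha\not\equiv0$ an eigenform of frequency $\nu\in\mathbb R$ if $(\varphi^t)^*\alpha=e^{i\nu t}\alpha$ for all $t$. We show that the set $\mathcal N$ of frequencies is countable.

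Let $\mathcal V_x$ be the span of the values at $x$ of all eigenforms. For each $k$, the set $\{\dim\mathcal V_x=k\}$ is covered by open sets on which some $k$ eigenforms are independent. Taking countable subcovers gives countably many eigenforms $\alpha_j$, of frequencies $\nu_j$, that span $\mathcal V_x$ at every point.

For a finite index set $J$, the points where $(\alpha_j(x))_{j\in J}$ is a basis of $\mathcal V_x$ form an invariant Borel set. These countably many sets cover $\mathbb R^{2n}$. On each of them, an eigenform of frequency $\nu$ has an expansion $\alpha=\sum_{j\in J}c_j\alpha_j$. Uniqueness of the coefficients gives

$$c_j\circ\varphi^t=e^{i(\nu-\nu_j)t}c_j.$$

Some coefficient is nonzero on a set of positive measure. Restrict $c_j/|c_j|$ to the intersection of $\{c_j\ne0\}$ with the invariant set $\{x:\sup_t|\varphi^t(x)|\le b\}$, and extend it by zero. For large $b$, this is a nonzero $L^2$ eigenfunction of the volume-preserving flow.

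Eigenfunctions of distinct frequencies are orthogonal, and $L^2(\mathbb R^{2n})$ is separable. So only countably many values $\nu-\nu_j$ occur, and $\mathcal N$ is countable.

Exclude the countably many $\tau$ for which $2\pi k/\tau\in\mathcal N$ for some integer $k\ne0$. The $k$th Fourier coefficient of $t\mapsto\omega_t$ is either zero or an eigenform of frequency $2\pi k/\tau$. It therefore vanishes for every $k\ne0$. Thus $\omega_t$ is constant, and $f\circ\varphi^t\circ f^{-1}$ is a symplectic flow. This proves Theorem 4.6. ∎
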